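# Elasticity and the Limits of Ordinal Mind Change Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambainis, Jain and Sharma obtained ordinal mind change bounds for indexed families from finite elasticity together with additional hypotheses. They also showed that no single ordinal notation serves all families of finite thickness. This paper determines what elasticity guarantees on its own, and which oracles improve the guarantee. Conjectures may lie outside the family being learned, and a learner with an oracle uses notations relative to that oracle.

There are three cases. For elasticity at most $d$, recursive learners need exactly $d(d+1)/2-1$ mind changes in the worst case. With the halting problem the value is $d-1$. For indexed hypothesis spaces, an oracle that does not compute the halting problem does not lower the value at all. For locally bounded elasticity, which generalizes finite thickness, every family has an ordinal bound, and one notation serves all these families if and only if the oracle is high$_2$. For finite elasticity in general, every family has an ordinal bound if and only if the oracle is high. A single family witnesses the failure for all other oracles, although a conservative and strong-monotonic recursive machine identifies it. The upper bounds hold for texts and the lower bounds hold even for informants.

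*Key words:* Inductive inference, mind change complexity, finite elasticity, Turing degrees

## 1 Introduction

A learner for the nonempty sets with at most $d$ elements can conjecture the data seen so far, and it then changes its mind at most $d-1$ times. The same strategy makes sense for any class: conjecture the intersection of all languages that contain the data. Wright's condition of *finite elasticity* [17,14] says that this intersection cannot grow infinitely often. If it can take at most $d$ values, we say that the elasticity is at most $d$. If the number of values is bounded in terms of the first datum, we call the elasticity *locally bounded*. Classes with Angluin's finite thickness [5], such as the pattern languages, have locally bounded elasticity. The strategy need not be computable, however, since infinitely many languages may enter into the intersection.

Ambainis, Jain and Sharma [4] studied when a computable learner can count its mind changes down from a notation for a constructive ordinal, in the sense of Freivalds and Smith [9]. They proved that such a bound exists for an indexed family in each of two situations:

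- the family is identified conservatively in a hypothesis space of finite elasticity [4, Theorem 24];
- the family has finite elasticity and M-finite thickness [4, Theorem 27].

The second covers finite thickness [4, Corollary 29]. They also proved that every notation fails for some family of finite thickness, even one that is strong-monotonically or dual strong-monotonically identifiable [4, Theorems 31 and 35]. We ask how far the positive results survive without the additional hypotheses, and how strong a learner the negative results can withstand. Strength is measured by an oracle $A$, which is available to the learner and its ordinal notations but not to its conjectures.

We first show that elasticity $d$ costs a recursive learner exactly $d(d+1)/2-1$ mind changes in the worst case. If $A$ computes the halting problem, the cost is $d-1$. For every other $A$, and conjectures taken from any indexed hypothesis space, the cost remains $d(d+1)/2-1$.

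The learner behind this bound also shows that locally bounded elasticity is sufficient for an ordinal bound, provided finite intersections of languages may be conjectured. We then prove that one notation serves all such families exactly when $A$ is high$_2$, that is, when $A''\ge_T\emptyset'''$. For every other oracle, Theorems 31 and 35 of [4] remain true, even when negative data are supplied.

Finally, we prove that finite elasticity alone guarantees an ordinal bound exactly when $A$ is high, that is, when $A'\ge_T\emptyset''$. One family defeats all other oracles. It is conservatively identifiable, so the requirement in [4, Theorem 24] that the *hypothesis space* have finite elasticity cannot be moved to the family.

The closest later work is combinatorial or topological. Luo and Schulte [12] characterized the mind change complexity of learners that need not be effective. De Brecht and Yamamoto [6] used closure operators to bound mind changes. Akama [2] attached an order type to each class of finite elasticity and observed that it bounds the mind change complexity. Our "elasticity at most $d$" is his "order type at most $d$", and Theorem 8 gives the price of making that bound effective. Oracles in inductive inference were studied by Adleman and Blum [1], who showed that exactly the high oracles identify all recursive functions, and by Fortnow et al. [8]. Here every family is identifiable without an oracle, and only the bound is at stake. Techniques taken from earlier work are credited where they are used.

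## 2 Preliminaries

We write $N$ for the natural numbers and follow [15] for recursion theory. Thus $\varphi_e$ is the $e$-th partial recursive function, $W_j$ is the $j$-th r.e. set, $W_{j,s}$ is the part of $W_j$ enumerated in $s$ steps, and $K$ is the halting problem. The pairing function $\langle\cdot,\cdot\rangle$ is increasing in each argument. The symbol $\subset$ denotes proper inclusion.

An *indexed family* $\mathcal L=L_0,L_1,\ldots$ is a uniformly decidable sequence of nonempty subsets of $N$, called its *members*. We often specify one by effectively listing decision procedures. It has *finite thickness* if each number belongs to only finitely many distinct members.

A *text* for $L$ lists the elements of $L$, possibly with pauses. An *informant* lists all numbers, each labelled by whether it belongs to $L$ [11]. An *$A$-machine* is a total $A$-recursive map $\mathbf M$ from finite data sequences to $N\cup\{?\}$ that never returns to "?" after producing a number. A *mind change* replaces one number by a different number. The machine *identifies* $L$ if it converges to a correct conjecture on every presentation of $L$.

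A conjecture $j$ is read as the grammar for $W_j$, unless an indexed family $H_0,H_1,\ldots$ is named as the *hypothesis space*. Indices in such a space translate effectively into grammars, so a lower bound for grammars holds for every hypothesis space.

A machine is *conservative* if it keeps its conjecture as long as the conjectured language contains the data. It is *strong-monotonic* if its conjectured languages only grow, and *dual strong-monotonic* if they only shrink.

Let $O^A$ be Kleene's system of notations relative to $A$, with its partial order $\prec$. Without an oracle we write $O$.

**Definition 1** [9,4] *Let $\alpha\in O^A$. A family $\mathcal L$ is in $\mathbf{TxtEx}_\alpha[A]$ if there are an $A$-machine $\mathbf M$ and a total $A$-recursive* counter *$\mathbf F$, from finite data sequences to $O^A$, such that:*

*(a) $\mathbf M$ identifies every member of $\mathcal L$ from texts;*

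*(b) $\mathbf F$ has value $\alpha$ on the empty sequence, and $\mathbf F(\tau)\preceq\mathbf F(\sigma)$ whenever $\tau$ extends $\sigma$;*

*(c) on texts for members, $\mathbf F$ strictly decreases at every mind change.*

*The class $\mathbf{InfEx}_\alpha[A]$ is defined in the same way with informants. We omit $[A]$ when there is no oracle.*

Replacing negative data by pauses shows that $\mathbf{TxtEx}_\alpha[A]\subseteq\mathbf{InfEx}_\alpha[A]$. We use the following standard facts about notations, in relativized form.

**Proposition 2** (see [15, Chapter 11])

*(a) For $\alpha\in O^A$, the set $\{\beta\mid\beta\preceq\alpha\}$ and the restriction of $\prec$ to it are $A$-r.e., and this restriction is a well-ordering.*

*(b) Let $R$ be an $A$-recursive well-ordering with a greatest element. Suppose $A$ can recognize its successor elements and compute their predecessors. Then $R$ is $A$-recursively isomorphic to $\{\beta\mid\beta\preceq\alpha\}$ for some $\alpha\in O^A$.*

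Every $A$-recursive well-ordering embeds in one as in (b): replace each point by a copy of $N$ and add a greatest element. Hence counters may be built in any $A$-recursive well-ordering. The next lemma is [4, Theorem 17] with an oracle.

**Lemma 3** *Suppose an $A$-machine identifies $\mathcal L$ and makes finitely many mind changes on every text. Then it has a counter witnessing $\mathcal L\in\mathbf{TxtEx}_\alpha[A]$ for some $\alpha\in O^A$.*

**PROOF.** Consider the tuples $(\sigma_1,\ldots,\sigma_k)$ in which each $\sigma_i$ ends at a mind change and is properly extended by the next. They form an $A$-recursive tree without an infinite path. Its Kleene–Brouwer ordering is an $A$-recursive well-ordering in which proper extensions are smaller. Use the tuple of all mind changes so far as the counter. $\square$

A function $g$ *dominates* $f$ if $g(x)\ge f(x)$ for all but finitely many $x$. We need Martin's theorem and its relativization to $K$.

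**Theorem 4** [13] *A set $A$ is high iff some $A$-recursive function dominates all total recursive functions. It is high$_2$ iff some $A'$-recursive function dominates all total $K$-recursive functions.*

**Definition 5** (after [17,14,2]) *A finite or infinite sequence $x_1,x_2,\ldots$ is* elastic *for $\mathcal L$ if, for each position $k$, some member $E_k$ contains $x_1,\ldots,x_k$ and omits $x_{k+1}$ when that term exists. Let $\mathrm{el}(x)$ be the supremum of the lengths of the elastic sequences beginning with $x$, or $0$ if there are none. The family has*

*(a)* elasticity at most $d$ *if $\mathrm{el}(x)\le d$ for all $x$;*

*(b)* locally bounded elasticity *if $\mathrm{el}(x)$ is finite for all $x$;*

*(c)* finite elasticity *if no elastic sequence is infinite.*

The members $E_k$ are distinct and all contain $x_1$, so finite thickness implies (b).

A *closed set* is a nonempty intersection of one or more members, possibly infinitely many. If a nonempty set $D$ is contained in some member, $\mathrm{cl}(D)$ denotes the least closed set containing $D$. The nonempty *finite* intersections of members form an indexed family, which we denote by $\mathcal L^\cap$.

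**Lemma 6** *A finite or infinite chain $C_1\subset C_2\subset\cdots$ of closed sets with $x\in C_1$ exists iff there is an elastic sequence of the same length beginning with $x$.*

**PROOF.** Given the chain, choose $x_{k+1}\in C_{k+1}-C_k$. Since $C_k$ is closed, some member contains $C_k$ and omits $x_{k+1}$. Given the sequence, take $C_k=\mathrm{cl}(\{x_1,\ldots,x_k\})$. $\square$

Our examples are built in disjoint columns. To *list $X$ in column $c$* is to put $\{\langle c,y\rangle\mid y\in X\}$ into the family. We write $X[m]$ for the first $m$ bits of the characteristic sequence of $X$, and call it a *prefix* of $X$.

For a binary string $\sigma$, consider the informant segment that lists the numbers below $\langle c,|\sigma|\rangle$ in order and labels as positive exactly the $\langle c,y\rangle$ with $\sigma(y)=1$. We write $\mathbf M_c(\sigma)$ and $\mathbf F_c(\sigma)$ for the values of $\mathbf M$ and $\mathbf F$ on this segment.

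## 3 Mind Change Complexity of Bounded Elasticity

We begin with a learner that approximates the closure of the data from above.

**Theorem 7** *Let $\mathcal L$ be an indexed family with locally bounded elasticity. Some recursive machine identifies $\mathcal L$ from texts with respect to $\mathcal L^\cap$ and makes at most $\mathrm{el}(x)(\mathrm{el}(x)+1)/2$ conjectures on any text whose first datum is $x$.*

**PROOF.** The machine works in rounds, and keeps a finite base $D$ and a conjectured set $H$. Let $C_n$ be the set of data read in $n$ steps. At step $n$ it acts as follows.

1. Suppose it has no conjecture yet, or $C_n\not\subseteq H$. If $\emptyset\ne C_n\subseteq L_i$ for some $i\le n$, it starts a new round with $D=C_n$ and $H=L_i$.
2. Suppose $C_n\subseteq H$. If there are $i,y\le n$ with $D\subseteq L_i$ and $y\in H-L_i$, it replaces $H$ by $H\cap L_i$.

In all other cases it repeats its output.

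Let $D_r$ be the base of round $r$. Every conjecture of that round contains $\mathrm{cl}(D_r)$, and the next base has an element outside the last of these conjectures. Therefore $\mathrm{cl}(D_1)\subset\mathrm{cl}(D_2)\subset\cdots$.

The conjectures of round $r$ are strictly decreasing closed sets. Together with $\mathrm{cl}(D_1),\ldots,\mathrm{cl}(D_{r-1})$ they form a chain of distinct closed sets containing $x$. By Lemma 6, round $r$ has at most $\mathrm{el}(x)-r+1$ conjectures. Summing over $r$ gives the bound.

On a text for a member $L$ the machine makes some conjecture. Let $H$ be the last one. If $L\not\subseteq H$, rule 1 would eventually act. So $L\subseteq H$. If $H\not\subseteq L$, rule 2 would eventually act, because $D\subseteq L$. Hence $H=L$. $\square$

This count cannot be reduced by even one.

**Theorem 8** *Let $d\ge1$ and $q=d(d+1)/2$.*

*(a) Every indexed family $\mathcal L$ of elasticity at most $d$ is identified from texts, with respect to $\mathcal L^\cap$, by a recursive machine with at most $q-1$ mind changes.*

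*(b) If $K\le_T A$, then $d-1$ mind changes suffice in (a) for an $A$-machine. No smaller number suffices for all these families, with any oracle, even from informants.*

*(c) There is an indexed family of elasticity at most $d$ on which each of the following machines makes at least $q-1$ mind changes on some informant for a member:*

*(i) any recursive machine that identifies it using grammars;*

*(ii) any $A$-machine, with $K\not\le_T A$, that identifies it with respect to an indexed hypothesis space.*

**PROOF.** Part (a) follows from Theorem 7.

For (b), chains of closed sets have at most $d$ terms, so each $\mathrm{cl}(D)$ is a finite intersection of members. For finite $D$, the oracle $K$ decides whether some member contains $D$. It also decides whether a given finite intersection is contained in every such member. It can therefore find an index of $\mathrm{cl}(D)$ in $\mathcal L^\cap$. The machine conjectures the closure of the data and revises it only when a datum falls outside. By Lemma 6 it makes at most $d$ conjectures.

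Conversely, the nonempty sets of size at most $d$ have elasticity at most $d$. Present a singleton until the learner is correct, then add a number not yet mentioned, and repeat. This forces $d-1$ mind changes.

For (c), fix a uniformly recursive partition of $N$ into infinitely many infinite sets, called *zones*. A *run* is a sequence $X_1,\ldots,X_k$ with $k\le q$, cut into consecutive rounds of lengths $d,d-1,\ldots,1$, where the last round present may be incomplete. Put $B_0=\emptyset$, and let $B_r$ be the last set of round $r$. We require that:

- each round $r$ has its own zone $Z_r$;
- each set of round $r$ is the union of $B_{r-1}$ and a cofinite subset of $Z_r$;
- within a round, each set is contained in its predecessor, with equality allowed.

Suppose $r\le d$ and the rounds before $r$ are complete. A *spare* for round $r$ is the union of $B_{r-1}$ and a nonempty subset of a zone used by no round and no other spare.

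**Lemma 9** *A run together with finitely many spares has elasticity at most $d$.*

**PROOF.** Associate with each set the zone of its round, or its own zone if it is a spare. Two sets with the same zone are comparable. Two sets with different zones intersect in some $B_i$. So every closed set belongs to the given class.

Let $X$ belong to round $r$ or be a spare for it. The sets of the class contained in $X$ are $B_1,\ldots,B_{r-1}$ and sets with the same zone as $X$. There are at most $d-r+1$ of the latter. Every chain therefore has at most $d$ terms, and Lemma 6 applies. $\square$

For (ii) we also need a fact about $K$, proved by the familiar device of taking the largest count that occurs infinitely often. Fix a recursive enumeration of $K$.

**Lemma 10** *Let $K\not\le_T A$, and let $h$ be total and $A$-recursive with $h(n,t)\ge t$. Put $t_1=0$. There are $n$ and $n_2,\ldots,n_q<n$ such that each $n_k$ enters $K$ at some stage $t_k$, and $t_{k+1}>h(n,t_k)$ for $1\le k<q$.*

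**PROOF.** Let $u_1(n)=0$. Let $u_{k+1}(n)$ be the first stage after $h(n,u_k(n))$ at which a number below $n$ enters $K$. These functions are partial $A$-recursive, and it suffices to show that some $u_q(n)$ is defined.

Suppose not. Let $k<q$ be greatest such that $u_k$ has infinite domain, and choose $n_0$ beyond the finite domain of $u_{k+1}$. Given $x$, use $A$ to find $n>\max(x,n_0)$ with $u_k(n)$ defined. Then $x\in K$ iff $x$ has entered $K$ by stage $h(n,u_k(n))$. This gives $K\le_T A$, a contradiction. $\square$

We return to (c). Even columns are used for (i) and odd columns for (ii). Each column will contain a run and possibly some spares, so the whole family has elasticity at most $d$ by Lemma 9.

*Construction for (i).* An even column $c$ codes a program for a possibly partial machine $\mathbf M$. We construct sets $X_k$, prefixes $\sigma_k$ of $X_k$, and conjectures $j_k$. Start with $X_0=\emptyset$, with $\sigma_0$ empty, and with $j_0=\,?$. A *success on $X$* is a prefix of $X$ that properly extends $\sigma_k$ and on which $\mathbf M_c$ outputs a number other than $j_k$. For $k<q$ proceed as follows.

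1. Suppose position $k+1$ opens a round. For each of two unused zones $Z$, list $X_k\cup\{y\in Z\mid y\ge|\sigma_k|\}$. Search for a success on either set. The set on which it is found becomes $X_{k+1}$, and the other is a spare. If the search never ends, both are spares.
2. Otherwise, choose $y\ge|\sigma_k|$ that lies in $X_k$ and in the current zone. Search simultaneously for a success on $X_k$ and for $\langle c,y\rangle$ in $W_{j_k}$. If a success is found first, put $X_{k+1}=X_k$. If $\langle c,y\rangle$ is found first, list $X_{k+1}=X_k-\{y\}$ and search for a success on it.

The success found is $\sigma_{k+1}$, and $j_{k+1}=\mathbf M_c(\sigma_{k+1})$.

If $\mathbf M$ identifies the family, all these searches end. In case 1, $j_k$ cannot be correct for both listed sets. In case 2, if there is no success on $X_k$, then $j_k$ is correct for $X_k$, so $\langle c,y\rangle$ appears. Once it has appeared, $j_k$ is wrong for $X_k-\{y\}$. Hence $\mathbf M$ makes at least $q-1$ mind changes on an informant for the member given by $X_q$.

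*Construction for (ii).* An odd column $c$ codes a tuple $(p,n_2,\ldots,n_q)$. Fix distinct zones $Z_1,\ldots,Z_d$, and put $X_0=\emptyset$ and $t_1=0$. For $k=1,\ldots,q$ in turn, let $r$ be the round of position $k$ and do the following.

1. If $k>1$, wait for $n_k$ to enter $K$ and let $t_k$ be its entry stage. Stop unless $t_k>t_{k-1}$.
2. If $k$ opens its round, put $Y=X_{k-1}\cup\{y\in Z_r\mid y\ge t_k\}$. Otherwise put $Y=X_{k-1}$.
3. Let $y_0<y_1<\cdots$ be the elements of $Y\cap Z_r$ that are at least $t_k$. Wait for $\varphi_p(j,\langle c,y_j\rangle)$ to converge for all $j<t_k$. Then list
$$X_k=Y-\{y_j\mid j<t_k \text{ and } \varphi_p(j,\langle c,y_j\rangle)=1\}.$$

Note that $X_k$ and $X_{k-1}$ agree below $t_k$.

Let the $A$-machine $\mathbf M$ identify the family with respect to $H_0,H_1,\ldots$, and fix $p$ such that $\varphi_p(j,\cdot)$ is the characteristic function of $H_j$ for all $j$. In a column with this $p$, the member given by $X_k$ differs from every $H_j$ with $j<t_k$. So there is a least $m_k>t_k$ such that $j_k=\mathbf M_c(X_k[m_k])$ is a number at least $t_k$.

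Let $h(n,t)$ be the maximum of $t$ and of all these $m_k$ and $j_k$, taken over the columns $(p,n_2,\ldots,n_q)$ with every $n_i<n$ and the positions $k$ reached with $t_k\le t$. Since $\varphi_p$ is total, this finite set of columns and positions can be computed. Thus $h$ is total and $A$-recursive.

Lemma 10 provides a column in which all $q$ sets are listed and $t_{k+1}>\max(m_k,j_k)$ for $k<q$. In that column the strings $X_k[m_k]$ are successively longer prefixes of $X_q$, and $j_1<j_2<\cdots<j_q$. So $\mathbf M$ makes at least $q-1$ mind changes. $\square$

## 4 Ordinal Complexity and Locally Bounded Elasticity

Theorem 7 and Lemma 3 give a sufficient condition that involves neither conservativeness nor M-finite thickness.

**Corollary 11** *Every indexed family $\mathcal L$ with locally bounded elasticity is in $\mathbf{TxtEx}_\alpha$ with respect to $\mathcal L^\cap$, for some $\alpha\in O$.*

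By [4, Theorem 31], the notation must depend on the family. The next theorem identifies the oracles that remove this dependence. The ordering in part (a) follows Ershov's method of placing limit computations at level $\omega^2$ [7]; see [3] for the role of notations in learning. The families in part (b) have the paired form used in [4, Theorem 35].

**Theorem 12**

*(a) If $A$ is high$_2$, there is a notation $\alpha\in O^A$ for $\omega^2$ such that every indexed family $\mathcal L$ with locally bounded elasticity is in $\mathbf{TxtEx}_\alpha[A]$ with respect to $\mathcal L^\cap$.*

*(b) If $A$ is not high$_2$, then for every $\alpha\in O^A$ there are indexed families $\mathcal P$ and $\mathcal Q$ such that:*

*(i) $\mathcal Q$ has finite thickness and contains every member of $\mathcal P$;*

*(ii) with respect to $\mathcal Q$, one recursive machine identifies $\mathcal Q$ strong-monotonically from texts, and another identifies $\mathcal P$ dual strong-monotonically from texts;*

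*(iii) $\mathcal P\notin\mathbf{InfEx}_\alpha[A]$.*

**PROOF.** (a) By Theorem 4, some $A'$-recursive $g$ dominates all total $K$-recursive functions. Write $g(x)=\lim_s g(x,s)$ with an $A$-recursive approximation. By passing to running maxima, which can only enlarge the limit, we may assume that $g(x,s)$ is nondecreasing in $s$.

Let $R$ consist of a greatest element and all triples $(x,s,l)$ such that $s=0$ or $g(x,s)>g(x,s-1)$. Compare triples first by $x$, then by $s$ in *reverse* order, and then by $l$. For each $x$, a finite positive number of values of $s$ occur. So $R$ has order type $\omega^2+1$, and its successor elements are the triples with $l>0$. Proposition 2(b) gives a notation $\alpha$ for $\omega^2$, which does not depend on any family.

Let $\mathcal L$ have locally bounded elasticity, and let $\mathbf M$ be the machine of Theorem 7. The relation $\mathrm{el}(x)\ge m$ is r.e., so the total function $\mathrm{el}$ is $K$-recursive. Hence there is a constant $a$ such that $\mathbf M$ makes at most $g(x)+a$ conjectures on every text with first datum $x$.

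Define a new machine as follows. Before the first datum it outputs "?", and its counter is the greatest element of $R$. At a later step $n$, with first datum $x$, let $k$ be the smaller of $g(x,n)+a$ and the number of conjectures $\mathbf M$ has made. It outputs the $k$-th conjecture of $\mathbf M$, or "?" if $k=0$. Its counter is
$$(x,\ s,\ g(x,n)+a-k),$$
where $s$ is least with $g(x,s)=g(x,n)$.

When $g(x,n)$ increases, $s$ increases and the counter drops. When $g(x,n)$ is unchanged, the counter drops if $k$ increases and is unchanged otherwise. By the choice of $a$, the new machine converges to the last conjecture of $\mathbf M$.

(b) Let $f$ be total and $K$-recursive, with recursive approximation $f(x,s)$. Put
$$S_x=\{s\mid f(x,s)\ne f(x,s+1)\ \text{ or }\ s\le f(x,s)\}.$$
These sets are finite and uniformly decidable. Moreover $\max S_x\ge f(x)$: either the approximation changes at some $s\ge f(x)$, or $s=f(x)$ satisfies the second condition.

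Call $2s$ and $2s+1$ *mates*, and put $U_x=\{2s,2s+1\mid s\in S_x\}$. Column $x$ of $\mathcal P_f$ consists of the subsets of $U_x$ that contain exactly one element from each pair of mates. They can be indexed by finite strings of choices, with the even element chosen beyond the end of the string.

Column $x$ of $\mathcal Q_f$ consists of all nonempty subsets of $U_x$. To index it, list every nonempty finite $D\subseteq U_x$. When $D$ contains no two mates, also list the set $D^*$ obtained from $U_x$ by deleting the mates of the elements of $D$.

Condition (i) is clear. For (ii), on data $D$ in column $x$ the first machine conjectures $D$ and the second conjectures $D^*$. Each repeats its output when the data do not have the required form.

It remains to find an $f$ for which (iii) holds. Suppose that $\mathcal P_f\in\mathbf{InfEx}_\alpha[A]$ for every $f$. We construct an $A'$-recursive function that dominates every $f$.

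Let $i$ code three programs: two with oracle $A$, for possibly partial $\mathbf M$ and $\mathbf F$, and one for a partial recursive function $\psi$. Given $i$ and $x$, call a binary string $\sigma$ of length $2n$ *live* if

- $\psi(x,s)$ converges to $\sigma(2s)+\sigma(2s+1)$ for every $s<n$,
- $\mathbf M_x(\sigma)$ converges to a number, and
- $\mathbf F_x(\sigma)$ converges to a notation $\preceq\alpha$.

By Proposition 2(a), being live is uniformly $A$-r.e. The following procedure is therefore recursive in $A'$.

1. If there is no live string, set $G(i,x)=0$ and stop. Otherwise choose a live string $\sigma$.
2. While $\sigma$ has a live extension $\tau$ with $\mathbf F_x(\tau)\prec\mathbf F_x(\sigma)$, replace $\sigma$ by such an extension.
3. Set $G(i,x)=|\sigma|$.

By well-foundedness the procedure always halts. Put $g(x)=\max_{i\le x}G(i,x)$.

Given $f$, let $i$ code a machine and counter witnessing $\mathcal P_f\in\mathbf{InfEx}_\alpha[A]$, together with the characteristic function $\psi$ of $\{(x,s)\mid s\in S_x\}$. For every $x$ there are live strings. Let $\sigma$ be the final string of the procedure.

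Every extension of $\sigma$ of even length that is a prefix of a set in column $x$ of $\mathcal P_f$ is live. The counter is therefore constant on these extensions, and so is the conjecture. Hence only one set in the column has prefix $\sigma$. This forces $|\sigma|>2\max S_x$, since otherwise the choice at $\max S_x$ would still be open. So $g(x)\ge f(x)$ for all $x\ge i$. By Theorem 4, $A$ is high$_2$, a contradiction. $\square$

**Corollary 13** *A single notation in $O^A$ bounds the mind changes of suitable $A$-machines for all indexed families of finite thickness iff $A$ is high$_2$. This holds for texts and for informants, and also with locally bounded elasticity in place of finite thickness.*

## 5 Ordinal Complexity and Finite Elasticity

With finite elasticity alone, the closure of the data may be the intersection of an infinite descending chain, and the learner of Theorem 7 may never settle. A dominating function removes this difficulty. It is used to bound a search, as in [1].

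**Theorem 14** *Let $A$ be high and let $\mathcal L$ be an indexed family with finite elasticity. Then $\mathcal L\in\mathbf{TxtEx}_\alpha[A]$ with respect to $\mathcal L$ itself, for some $\alpha\in O^A$.*

**PROOF.** Let $g\le_T A$ dominate all total recursive functions, and let $C_n$ be the set of data read in $n$ steps. Call $i$ *rejected at step $n$* if there are $j,y\le\max(n,g(i))$ with $C_n\subseteq L_j$ and $y\in L_i-L_j$. The machine outputs the least $i\le n$ such that $\emptyset\ne C_n\subseteq L_i$ and $i$ is not rejected at step $n$. If there is no such $i$, it repeats its output.

Consider any text. If it contains no data, or if some $C_n$ lies in no member, the machine makes finitely many mind changes. Otherwise, by Lemma 6, $\mathrm{cl}(C_n)$ equals a fixed set $C$ from some step $n_0$ on. Put $D=C_{n_0}$. For $n\ge n_0$, a member contains $C_n$ iff it contains $D$.

*Case 1. $C$ is a member.* Let $i_0$ be its least index. Then $i_0$ is never rejected from step $n_0$ on. Every $i<i_0$ with $D\subseteq L_i$ satisfies $C\subset L_i$, so it is rejected at all sufficiently late steps. The machine converges to $i_0$. Every text for a member $L$ falls under this case, with $C=L$.

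*Case 2. $C$ is not a member.* For each $i$ with $D\subseteq L_i$ there are $j,y$ with $D\subseteq L_j$ and $y\in L_i-L_j$. Let $f(i)$ be the least possible value of $\max(j,y)$, and let $f(i)=0$ if $D\not\subseteq L_i$. Then $f$ is total recursive, so $g$ dominates it. For all large $n$ we therefore have $\max(n,g(i))\ge f(i)$ for every $i$. From then on every member containing the data is rejected, and the output stays fixed.

The machine thus identifies $\mathcal L$ and makes finitely many mind changes on every text. Apply Lemma 3. $\square$

For the converse, the family must be built without access to the learner's oracle. The learner can also postpone a mind change by letting its grammar follow the construction. We use two columns that share one timetable. At each step exactly one of them loses an element, and the choice is made as in Friedberg's splitting theorem [10]. Each column then refutes every grammar that keeps pace with it. At least one column is also left unchanged on infinitely many steps at which the learner has had time to react.

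**Theorem 15** *There is an indexed family $\mathcal E$ such that:*

*(a) $\mathcal E$ has finite elasticity;*

*(b) a conservative and strong-monotonic recursive machine identifies $\mathcal E$ from texts with respect to some indexed hypothesis space;*

*(c) if $A$ is not high, then $\mathcal E\notin\mathbf{InfEx}_\alpha[A]$ for every $\alpha\in O^A$.*

**PROOF.** Fix $e$; we suppress it in the notation when possible. Put $s_0=0$. Let $s_{i+1}$ be the least $s>s_i$ such that, for all $y\le s_i$, the computation $\varphi_e(y)$ halts within $s$ steps with a value below $s$. The sequence is infinite iff $\varphi_e$ is total. In either case the set $S_e$ of its terms is decidable, uniformly in $e$.

For $j\in N$ and $b\in\{0,1\}$, define the following sets of indices $i$ for which $s_{i+1}$ exists:
$$T_{2j,b}=\{i\mid\langle 2e+b,s_i\rangle\in W_{j,s_{i+1}}\},\qquad T_{2j+1,b}=\{i\mid i\ge j\}.$$
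Call the pairs $(r,b)$ *tasks*, and order them by $2r+b$. Once $s_{i+1}$ is found, step $i$ looks for the least task $(r,b)$ that has $r\le i$, has $i\in T_{r,b}$, and has not yet been met. If there is one, it is declared *met* and we put $\chi(i)=b$. Otherwise we put $\chi(i)=0$.

**Lemma 16** *If $T_{r,b}$ is infinite, then $(r,b)$ is met. If $\varphi_e$ is total, then $\chi$ takes each of its two values infinitely often.*

**PROOF.** Each task is met at most once. From some step on, no task preceding $(r,b)$ is newly met. If $(r,b)$ is still unmet then, the next $i\ge r$ in $T_{r,b}$ meets it. The second claim follows by considering the tasks $(2j+1,b)$. $\square$

For $c=2e+b$ and each $n$ such that $s_n$ exists, list in column $c$ the set
$$X^c_n=N-\{s_i\mid i<n\text{ and }\chi(i)=b\}.$$
This defines $\mathcal E$.

(a) An elastic sequence lies in one column, and that column is a descending chain $X^c_0\supseteq X^c_1\supseteq\cdots$. The members $E_1,E_2,\ldots$ of Definition 5 must therefore increase strictly. Their positions in the chain decrease, so there are finitely many of them.

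(b) For $c=2e+b$ and nonempty finite $D$, put
$$H(c,D)=D\cup(N-S_e)\cup\{s_k\mid s_i\in D\text{ and }\chi(i)=b\text{ for some }i<k\}.$$
These sets are uniformly decidable, because the values $\chi(i)$ for $i<k$ can be computed once $s_k$ is known to exist. They grow with $D$.

If $D\subseteq X^c_n$, then $H(c,D)\subseteq X^c_n$. Indeed, $s_i\in X^c_n$ and $\chi(i)=b$ imply $i\ge n$.

Equality holds as soon as $D$ also contains a certain finite subset of $X^c_n$. If $S_e$ is finite, take $X^c_n\cap S_e$. Otherwise Lemma 16 gives $i\ge n$ with $\chi(i)=b$, and we take $\{y\in X^c_n\mid y\le s_i\}$.

The machine acts on the first datum, and afterwards whenever a datum falls outside its conjecture. If the data form the set $D$ in a single column $c$, it conjectures $H(c,D)$ in that column. Otherwise it repeats its output. It is conservative and strong-monotonic. On a text for a member, it revises its conjecture at most once after the finite subset above has appeared. Its last conjecture both contains the member and is contained in it.

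(c) Suppose that $A$ is not high and that $\mathbf M$ and $\mathbf F$ witness $\mathcal E\in\mathbf{InfEx}_\alpha[A]$. Let $c=2e+b$, suppose $s_n$ exists, and let $j\in N\cup\{?\}$. Define $u(c,n,j)$ as the least $u>s_n$ for which one of the following holds:

1. $\mathbf M_c(X^c_n[u])\ne j$;
2. $j\in N$, $\langle c,s_n\rangle\in W_{j,u}$, and the task $(2j,b)$ was not met before step $n$.

Such a $u$ exists. If condition 1 never holds, then $j$ is a correct grammar for the member given by $X^c_n$. In particular $\langle c,s_n\rangle\in W_j$. The task $(2j,b)$ cannot have been met at a step $i<n$, since that would give $\langle c,s_i\rangle\in W_j$ and $s_i\notin X^c_n$. So condition 2 eventually holds.

Let $t(y)$ be the maximum of $y$ and all values $u(2e+b,n,j)$ with $e\le y$, $b\in\{0,1\}$, $j\in\{?,0,\ldots,y\}$, and $s_n\le y$ in the sequence for $e$. The function $t$ is total, nondecreasing and $A$-recursive. By Theorem 4 there is a total $\varphi_e$ that $t\circ t$ does not dominate. Fix this $e$, and call $n$ *long* if $t(s_n)<s_{n+1}$.

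Infinitely many $n$ are long. Otherwise, for large $y$, choose $n$ with $s_{n-1}<y\le s_n$. Then
$$\varphi_e(y)<s_{n+1}\le t(s_n)\le t(t(s_{n-1}))\le t(t(y)),$$
contrary to the choice of $e$.

Choose $b$ such that infinitely many long $n$ have $\chi(n)\ne b$. Put $c=2e+b$ and $X=\bigcap_nX^c_n$. The set $X$ agrees with $X^c_n$ below $s_n$, so every prefix of $X$ is a prefix of a listed set. Each mind change along $X$ therefore lowers the counter. Hence there are $j\in N\cup\{?\}$ and $u_0$ such that $\mathbf M_c(X[u])=j$ for all $u\ge u_0$.

Take a long $n$ with $\chi(n)\ne b$, so large that $s_n\ge\max(e,u_0)$, and $s_n\ge j$ if $j$ is a number. Put $u=u(c,n,j)$. Then
$$s_n<u\le t(s_n)<s_{n+1}.$$
Since $\chi(n)\ne b$, we have $X^c_n=X^c_{n+1}$, and this set agrees with $X$ below $s_{n+1}$. Condition 1 therefore fails at $u$, so condition 2 holds. Thus $j$ is a number, $n\in T_{2j,b}$, and $(2j,b)$ was not met before step $n$.

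This is true of infinitely many $n$. So $T_{2j,b}$ is infinite and $(2j,b)$ is never met, contradicting Lemma 16. $\square$

**Corollary 17** *Every indexed family with finite elasticity has an ordinal mind change bound relative to $A$ iff $A$ is high. This holds for texts and for informants.*

Our lower bounds use only that the order below the initial notation is well-founded and $A$-r.e., so they also apply to counters in the ordinary system $O$. For oracles below $K$, the upper bounds can be moved to $O$ as well, though the ordinal denoted may change.

**Proposition 18** *Let $A\le_T K$ and $\alpha\in O^A$. There is $\alpha^*\in O$ such that every $A$-recursive counter starting at $\alpha$ can be replaced by an $A$-recursive counter in $O$ starting at $\alpha^*$. Hence, for such $A$, Corollaries 13 and 17 hold with ordinary notations.*

**PROOF.** Let $A=\lim_sA_s$ be a recursive approximation. Let $\Phi$ be an oracle program such that $\Phi^A(\beta,\gamma)$ halts iff $\beta\prec\gamma\preceq\alpha$. Put $\beta_0=\alpha$. Consider the recursive tree of sequences of triples $(\beta_i,\eta_i,s_i)$, $1\le i\le k$, such that:

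- the stages $s_i$ increase strictly;
- each $\eta_i$ is a prefix of $A_{s_i}$ and extends the preceding strings;
- $\Phi^{\eta_i}(\beta_i,\beta_{i-1})$ halts within $s_i$ steps.

On an infinite path, each $\eta_i$ would be a prefix of $A_{s_k}$ for all $k\ge i$, and hence of $A$. The $\beta_i$ would then descend forever. So the tree is well-founded, and its Kleene–Brouwer ordering is a recursive well-ordering.

Start at the root. Whenever the given counter drops, use $A$ to extend the current node by the new notation, a long enough true prefix of $A$, and a late enough stage. Proposition 2(b) and the remark after it, applied without an oracle, turn this into a counter in $O$. $\square$

## 6 Conclusion

For recursive learners, elasticity $d$ yields exactly $d(d+1)/2-1$ mind changes in the worst case. Locally bounded elasticity yields an ordinal bound that must depend on the family. Finite elasticity alone need not yield any ordinal bound. Negative data change none of these statements.

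The oracles that overcome the three obstacles are, respectively, those computing $K$ (for $d\ge2$ and indexed hypothesis spaces), the high$_2$ oracles, and the high oracles. These classes are already distinct among the r.e. sets [16].

One case is not settled here. We do not know whether an oracle that does not compute $K$ can lower the bound $d(d+1)/2-1$ when arbitrary grammars are allowed as conjectures.
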